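\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ia}{\mathcal I_a}
\newcommand{\am}{a_{\max}}
\newcommand{\Uad}{U_{\rm ad}}
\newcommand{\pred}{p_{\rm red}}
\newcommand{\Ared}{\mathscr A_{\rm red}^*}
\DeclareMathOperator{\sgn}{sgn}

\title{Feedback-corrected adjoints for age--space structured populations\\
from one energy inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the resolvent formula of Yu, Wang and Liang for the
feedback-corrected adjoint of a bilinearly controlled age--space population
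model. Their theorem assumes that the feedback transfer operator has a
square-integrable Volterra kernel. We show directly from the energy inequality
that this operator has norm $O(\lambda^{-1/2})$ for the time weight
$e^{\lambda t}$. For time-averaged observations the formula therefore needs no
kernel hypothesis. For singular observations the same weight proves it under
the original hypotheses. The inequality also yields differentiability of the
control-to-state map, first-order conditions for time-averaged observations,
and well-posedness, which is global when the coefficients are dissipative and
the renewal kernel is bounded. Two examples show that the accompanying
statements on global solutions and on existence of minimizers each need an
extra hypothesis. We prove both with that hypothesis added.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper gives a simpler proof of the main theorem of Yu, Wang and Liang
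\cite[Theorem 4.9]{YWL}, which represents the adjoint of a population model
with endogenous feedback through a resolvent $(I-\mathcal T)^{-1}$. We also
prove the state theory on which the theorem rests and the optimality system
that it serves. No result of \cite{YWL} is used.

The original argument treats $\mathcal T$ as an integral operator. It proves
anti-causality, computes the interior part of a kernel from a propagator, and
assumes that the part coming from the birth law is square integrable. It then
bounds the powers of $\mathcal T$ by cutting the kernel into blocks and
counting chains of blocks. All four steps can be omitted. The operator
$\mathcal T$ sees the adjoint state only through $p(t)$ and the trace $p(t,0)$.
For the backward equation $a=0$ is the \emph{outflow} boundary, so both
quantities stand on the good side of the energy inequality. An exponential
weight in time makes both small, and $\mathcal T$ becomes a contraction.

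Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and put
\begin{gather*}
\Ia=(0,\am),\qquad Q=(0,T)\times\Ia\times\Omega,\\
H=L^2(\Omega;\R^n),\qquad W=H^1(\Omega;\R^n),\qquad
X=L^2(\Ia;H),\qquad V=L^2(\Ia;W).
\end{gather*}
The state $y(t,a,x)\in\R^n$ has no flux through $\partial\Omega$ and solves
\begin{equation}
\label{eq:state}
\begin{gathered}
\partial_ty+\partial_ay-\nabla_x\cdot(\Sigma\nabla_xy)
+\mathcal A(E_y(t),a,x)y+\mathcal N[y]y+\mathcal K(u)y=F,\\
y(t,0,x)=\int_{\Ia}\mathcal B(E_y(t),a,x)\,y(t,a,x)\,da,
\qquad y(0)=y^0 .
\end{gathered}
\end{equation}
The feedback, control and nonlocal terms are
\[
E_y=(\chi,y)_X,\qquad
\mathcal K(u)=\sum_{i=1}^m u_iK_i,\qquad
\mathcal N[y]=\int_{\Ia}\!\int_\Omega\mathscr K(a,a',x,x')\,y(t,a',x')\,dx'\,da'.
\]
Over the box
$\Uad=\{u\in L^\infty(Q;\R^m):u_{\min,i}\le u_i\le u_{\max,i}\}$ one minimizes
\begin{equation}
\label{eq:cost}
J(y,u)=\frac12\sum_k\big|(\Theta_k,y)_{L^2(Q)}-d_k\big|^2
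+\frac\gamma2\|C_Iy-y_d\|_{L^2(Q)}^2+\frac\alpha2\|u\|_{L^2(Q)}^2 .
\end{equation}
Here $\alpha>0$, $\gamma\ge0$, $C_I$ is a matrix, the sum is finite, and
$\Theta_k,y_d$ are square integrable. The choice
$\Theta_k=\rho_k(t)\eta_k(a,x)$ gives the time-averaged observations of
\cite{YWL}.

Our results are lettered as in \cite{YWL}; the main theorem is C. The standing
hypothesis is Assumption~\ref{ass:structure}: elliptic diffusion and bounded
coefficients, with $\mathcal A$ and $\mathcal B$ locally bounded in $E$
together with two derivatives.

\paragraph{Main result A: well-posedness.}
Problem \eqref{eq:state} has a unique solution locally in time. If the
coefficients are one-sidedly dissipative and $\mathcal B$ is bounded uniformly
in $E$, the solution exists on $[0,T]$ and is bounded uniformly over $\Uad$
(Theorem~\ref{thm:state}).

\paragraph{Main result B: differentiability.}
The controls whose state exists on $[0,T]$ form an open subset of $L^\infty$,
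and on it the control-to-state map is $C^1$ (Theorem~\ref{thm:diff}).

\paragraph{Main result C: the feedback-corrected adjoint.}
Fix such a control. Let $\mathcal G^*$ solve the adjoint equation with the
feedback frozen, let $\ell$ be the feedback functional \eqref{eq:ell}, and put
$\mathcal T\theta=\ell(\mathcal G^*(\theta\chi))$. Then $\mathcal T$ is
quasinilpotent on $L^2(0,T)$. For every source $q\in L^2(0,T;V')$ the full
adjoint equation has the unique solution
\[
p=\pred+\mathcal G^*\big([(I-\mathcal T)^{-1}\ell(\pred)]\,\chi\big),
\qquad \pred=\mathcal G^*q .
\]
For singular sources the same holds under the hypotheses made in \cite{YWL}
(Theorem~\ref{thm:main}).

\paragraph{Main result D: optimality system.}
Every local minimizer of \eqref{eq:cost} satisfies a variational inequality
and a projection formula. The feedback correction can reverse the sign of the
switching function only where it is at least as large as the reduced part
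(Theorem~\ref{thm:opt}).

\medskip
Two statements of \cite{YWL}, both separate from the main theorem, are false
as printed. Global existence \cite[Theorem 3.12]{YWL} fails when $\mathcal B$
is only locally bounded in $E$, which is why result A assumes a uniform bound.
Existence of minimizers \cite[Theorem 5.5]{YWL} fails without a further
hypothesis, and holds under the translation condition of
\cite[Theorem 5.4]{YWL}. The appendix proves these claims.

Section~\ref{sec:lit} describes earlier work. Section~\ref{sec:state} contains
the energy inequality and results A and B. Sections~\ref{sec:adjoint} and
\ref{sec:opt} contain C and D. Given a state, the proof of the main theorem
uses only Lemmas~\ref{lem:free} and \ref{lem:weight}.

\section{Literature Review}
\label{sec:lit}

The variational treatment of age-dependent diffusion goes back to Garroni and
Langlais \cite{GL,Langlais}; see also Ani\c ta \cite{Anita}. Multiplying by an
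exponential and closing the birth law by a fixed point is a standard device in
that theory, and exponentially weighted norms are due to Bielecki
\cite{Bielecki}. Optimality conditions for age-structured systems without
diffusion were obtained in \cite{Brokate,FTV}.

The closest predecessor of \cite{YWL} is the work of Azmi and Schlosser
\cite{AS} on a model of the form \eqref{eq:state} without the feedback
variable. They apply parabolic theory on each characteristic, obtain time
continuity by dominated convergence, and derive optimality conditions by
inverting the linearized constraint. Lemma~\ref{lem:free} and
Theorem~\ref{thm:diff} follow these ideas.

Quasinilpotency of Volterra integral operators is classical \cite{GK,Zabreiko},
but to apply that theory one must first produce the kernel. In stationary
size-structured models the feedback correction has rank one and carries a
scalar denominator \cite{YW}. The time-dependent operator $\mathcal T$, the
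resolvent formula and the splitting of the switching function are due to
\cite{YWL}.

The tools used here are thus standard. Our contribution is to keep the outflow
trace in the weighted norm and to apply the resulting inequality to
$\mathcal T$ itself. This removes the kernel from the proof. It also lets one
fixed-point lemma solve the state, linearized and adjoint equations.

\section{State equation and differentiability}
\label{sec:state}

We write $L^2(Z)$ for $L^2(0,T;Z)$, and regard $y(t)$ as an element of $X$ and
$y(t,a)$ as an element of $H$. Throughout, $F\in L^2(V')$ and $y^0\in X$.

\subsection{Assumptions}

\begin{assumption}[Structure; always in force]
\label{ass:structure}
The coefficients $\Sigma(a,x)$, $K_i(a,x)$ and $\mathscr K$ are bounded and
measurable, $\chi\in X$, and $\Sigma\xi:\xi\ge\sigma_0|\xi|^2$ with
$\sigma_0>0$. The matrices $\mathcal A,\mathcal B$ are measurable in $(a,x)$
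and $C^2$ in $E$. They and their first two $E$-derivatives are bounded on
$[-R,R]\times\Ia\times\Omega$ for every $R$.
\end{assumption}

\begin{assumption}[Global bounds; used only where stated]
\label{ass:global}
There are $c_0,C_B\ge0$ such that, almost everywhere and for all $E\in\R$,
$v\in X$, $u\in\Uad$ and $\eta\in\R^n$,
\[
\big(\mathcal A(E)+\mathcal N[v]+\mathcal K(u)\big)\eta\cdot\eta\ge-c_0|\eta|^2,
\qquad |\mathcal B(E)|\le C_B .
\]
\end{assumption}

\subsection{The solution space and the free problem}

Define $\mathsf A(a):W\to W'$ by
$\langle\mathsf A(a)v,w\rangle=\int_\Omega\Sigma(a,x)\nabla v:\nabla w\,dx$.
Put $D=\partial_t+\partial_a$, $L=D+\mathsf A$, and
\[
\mathcal Y=\{y\in L^2(V)\cap C([0,T];X):Dy\in L^2(V')\},
\qquad
\mathcal Z=L^2(V')\times L^2(H)\times X .
\]
Both are Banach spaces in their natural norms.

We quote one result on evolution equations, the theorem of Lions
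\cite[Ch.~III, \S1]{Lions}, \cite[Ch.~XVIII]{DL}. For a bounded interval
$\Gamma$ let $\mathbb W(\Gamma)=L^2(\Gamma;W)\cap H^1(\Gamma;W')$.
\begin{itemize}
\item[(L1)] $\mathbb W(\Gamma)$ embeds in $C(\overline\Gamma;H)$, with a
constant depending only on the length of $\Gamma$. For
$v,w\in\mathbb W(\Gamma)$ the function $(v,w)_H$ is absolutely continuous,
with derivative $\langle v',w\rangle+\langle w',v\rangle$.
\item[(L2)] Let $A(t):W\to W'$ be linear, weakly measurable and uniformly
bounded, with $\langle A(t)v,v\rangle\ge\sigma_0\|\nabla v\|_{L^2}^2$. For each
$f\in L^2(\Gamma;W')$ and each initial value $v_0\in H$, the equation
$v'+Av=f$ has a unique solution in $\mathbb W(\Gamma)$. It is the weak limit
of its Galerkin approximations. Its norms in $\mathbb W(\Gamma)$ and
$C(\overline\Gamma;H)$ are at most $C(\|v_0\|+\|f\|)$, where $C$ depends only
on $\sigma_0$ and on upper bounds for $\|A\|$ and $|\Gamma|$.
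\end{itemize}

\begin{lemma}[Free problem]
\label{lem:free}
\textup{(i)} The traces $y\mapsto y(\cdot,0)$ and $y\mapsto y(\cdot,\am)$ are
bounded from $\mathcal Y$ to $L^2(H)$. For $y,p\in\mathcal Y$ the function
$(y,p)_X$ is absolutely continuous, and
\begin{equation}
\label{eq:green}
\frac d{dt}(y,p)_X+\Big[(y(t,a),p(t,a))_H\Big]_{a=0}^{a=\am}
=\langle Dy,p\rangle+\langle Dp,y\rangle .
\end{equation}
\textup{(ii)} The map $y\mapsto(Ly,\,y(\cdot,0),\,y(0))$ is an isomorphism of
$\mathcal Y$ onto $\mathcal Z$.
\end{lemma}

\begin{proof}
For $-T<s<\am$ put $y_s(t)=y(t,s+t)$ on
$\Gamma_s=\{t\in(0,T):s+t\in\Ia\}$. In the coordinates $(t,s)$ the operator
$D$ is $\partial_t$. By Fubini's theorem, a measurable $y$ has $y\in L^2(V)$
and $Dy\in L^2(V')$ exactly when
$\int\|y_s\|_{\mathbb W(\Gamma_s)}^2\,ds<\infty$. In that case
$y_s'=(Dy)_s$, and we set $\mu_y(s)=\max_t\|y_s(t)\|_H$.

(i) Let $y\in\mathcal Y$. The identity ``$y(t,s+t)=y_s(t)$ for a.e.\ $s$''
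holds for a.e.\ $t$. It extends to every $t\in[0,T]$, since the left side is
continuous in $t$ in the $L^2$ sense and the right side pointwise. Each
characteristic either ends on $\{t=0\}$ or $\{t=T\}$, or has
$|\Gamma_s|=\am$. Use the product rule of (L1) in the first case and the
embedding in the second. This gives
\[
\mu_y(s)^2\le C\|y_s\|_{\mathbb W(\Gamma_s)}^2+\|y(0,s)\|_H^2+\|y(T,s+T)\|_H^2,
\]
where terms with age outside $\Ia$ are omitted. Hence
$\|\mu_y\|_{L^2}\le C\|y\|_{\mathcal Y}$. The age traces are endpoint values
of the $y_s$, so they are bounded by $\mu_y$. Integrating the product rule for
$(y_s,p_s)_H$ over $\Gamma_s\cap(0,t)$ and then over $s$ gives the integrated
form of \eqref{eq:green}.

(ii) The problem with data $(f,g,y^0)$ splits into the equations
$y_s'+\mathsf A(s+t)y_s=f_s$ on $\Gamma_s$. The initial value is $y^0(s)$ for
$s>0$ and $g(-s)$ for $s<0$. By (L2) these equations have unique solutions,
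which are measurable in $s$ because their Galerkin approximations in a fixed
basis are. Squaring the bound in (L2) and integrating in $s$ bounds $y$ in
$L^2(V)$, $Dy$ in $L^2(V')$ and $\mu_y$ in $L^2$. By dominated convergence,
the function $s\mapsto\mathbf 1_{\Ia}(s+t)\,y_s(t)$ depends continuously on
$t$ in $L^2(\R;H)$. Its translate by $t$ is $y(t)$. Thus $y\in C([0,T];X)$,
with norm at most $\|\mu_y\|_{L^2}$.
\end{proof}

By (i), the forward and backward energy spaces of \cite{YWL} both coincide
with $\mathcal Y$.

\subsection{The weighted energy inequality}

For $\lambda\in\R$ and a function $v$ on $(0,T)$ with values in a Hilbert
space, put
\[
\|v\|_\lambda^2=\int_0^Te^{-2\lambda t}\|v(t)\|^2\,dt .
\]
Each of these norms is equivalent to the $L^2$ norm.

\begin{lemma}[Energy inequality and solvability]
\label{lem:weight}
\textup{(i)} If $y\in\mathcal Y$, $y(0)=0$, $Ly\in L^2(X)$ and $\lambda>0$,
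then
\begin{equation}
\label{eq:energy}
\lambda\|y\|_\lambda^2+\|y(\cdot,\am)\|_\lambda^2
\le\lambda^{-1}\|Ly\|_\lambda^2+\|y(\cdot,0)\|_\lambda^2 ,
\end{equation}
where $y$ and $Ly$ are measured in $X$ and the traces in $H$.

\textup{(ii)} Let $f(t,\cdot):X\times H\to X$ and $g(t,\cdot):X\to H$ be
measurable in $t$, vanish at the origin, and be Lipschitz with a constant $M$
independent of $t$. For each $(F,G,y^0)\in\mathcal Z$ there is exactly one
$y\in\mathcal Y$ with
\[
Ly=f\big(t,y(t),y(t,\am)\big)+F,\qquad y(t,0)=g(t,y(t))+G,\qquad y(0)=y^0 .
\]
If $f$ and $g$ are linear, the solution map $\mathcal Z\to\mathcal Y$ is
bounded.
\end{lemma}

\begin{proof}
(i) Take $p=y$ in \eqref{eq:green}. Since $\langle\mathsf Ay,y\rangle\ge0$,
\[
\frac d{dt}\|y\|_X^2+\|y(t,\am)\|_H^2-\|y(t,0)\|_H^2
\le2(Ly,y)_X\le\lambda\|y\|_X^2+\lambda^{-1}\|Ly\|_X^2 .
\]
Multiply by $e^{-2\lambda t}$ and integrate. The derivative contributes at
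least $2\lambda\|y\|_\lambda^2$.

(ii) Give $L^2(X)\times L^2(H)$ the squared norm
$\lambda\|w\|_\lambda^2+\|\zeta\|_\lambda^2$, with $\lambda\ge1$. Send
$(w,\zeta)$ to $(y,y(\cdot,\am))$, where $y$ solves the free problem with data
$(f(t,w,\zeta)+F,\ g(t,w)+G,\ y^0)$. If two inputs differ by
$(\delta w,\delta\zeta)$, then \eqref{eq:energy} bounds the squared distance
of their images by
\[
\frac{M^2}\lambda\big(\|\delta w\|_\lambda^2+\|\delta\zeta\|_\lambda^2\big)
+M^2\|\delta w\|_\lambda^2
\le\frac{2M^2}\lambda
\big(\lambda\|\delta w\|_\lambda^2+\|\delta\zeta\|_\lambda^2\big).
\]
For $\lambda>2M^2$ the map is a contraction, and its fixed points correspond
to the solutions. The last assertion follows from the bounded inverse theorem.
\end{proof}

\subsection{Well-posedness of the closed loop}

For $v\in X$ let
\[
\Phi(v)=\big(\mathcal A(E_v)+\mathcal N[v]\big)v\in X,
\qquad
\Psi(v)=\int_{\Ia}\mathcal B(E_v)\,v\,da\in H .
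\]
The map $\mathcal N:X\to L^\infty$ is bounded and linear. By
Assumption~\ref{ass:structure} and Taylor's formula, $\Phi$ and $\Psi$ are
therefore differentiable, with derivatives that are bounded and Lipschitz on
bounded sets. A weak solution of \eqref{eq:state} is a $y\in\mathcal Y$ with
\begin{equation}
\label{eq:e}
e(y,u):=\big(Ly+\Phi(y)+\mathcal K(u)y-F,\ \ y(\cdot,0)-\Psi(y),\ \ y(0)-y^0\big)=0
\quad\text{in }\mathcal Z .
\end{equation}

\begin{theorem}[Well-posedness]
\label{thm:state}
For $u\in L^\infty(Q;\R^m)$, problem \eqref{eq:state} has at most one weak
solution. A solution exists on an interval whose length depends only on the
data and on a bound for $\|u\|_\infty$. Under Assumption~\ref{ass:global} it
exists on $[0,T]$ for every $u\in\Uad$, and
\[
\|y\|_{\mathcal Y}+\|E_y\|_{C([0,T])}\le C\big(\|y^0\|_X+\|F\|_{L^2(V')}\big),
\]
where $C$ depends on the data but not on $u$.
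\end{theorem}

\begin{proof}
Let $\pi$ be the radial projection of $X$ onto the closed ball of radius $R$.
Lemma~\ref{lem:weight}(ii) applies to
$f=-\Phi(\pi v)-\mathcal K(u(t))\pi v$, $g=\Psi(\pi v)$ and $G=0$. Any two
solutions of \eqref{eq:e} solve this truncated problem for large $R$, so they
agree.

Let $y$ solve the truncated problem. By \eqref{eq:green} with $p=y$ and
Young's inequality,
\[
\frac d{dt}\|y\|_X^2+\sigma_0\|y\|_V^2
\le\omega\|y\|_X^2+\sigma_0^{-1}\|F\|_{V'}^2 ,
\]
where $\omega>0$ depends on $R$ and $\|u\|_\infty$. With
$r^2=\|y^0\|_X^2+\sigma_0^{-1}\|F\|_{L^2(V')}^2$, Gronwall's lemma gives
\[
\|y(t)\|_X^2+\sigma_0\int_0^t\|y\|_V^2\le e^{\omega t}r^2 .
\]
If $R>r$, the truncation is inactive for small $t$. This is local existence.
Under Assumption~\ref{ass:global} we may take
$\omega=2\sigma_0+2c_0+\am C_B^2$ for every $R$, because $\pi v$ is $v$ times
a number in $[0,1]$. For $R>e^{\omega T/2}r$ the truncation is then inactive
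on $[0,T]$. The equation bounds $Dy$, and $|E_y|\le\|\chi\|_X\|y\|_X$.
\end{proof}

\subsection{Differentiability of the state map}

Let $\mathcal U$ be the set of $u\in L^\infty(Q;\R^m)$ for which a solution
$S(u)\in\mathcal Y$ exists on $[0,T]$. Under Assumption~\ref{ass:global} it
contains $\Uad$. For $\bar u\in\mathcal U$ put $\bar y=S(\bar u)$,
$\bar E=E_{\bar y}$, and
\begin{align*}
\mathcal C(t)z&=\big(\mathcal A(\bar E)+\mathcal N[\bar y]+\mathcal K(\bar u)\big)z
+\mathcal N[z]\bar y,
& c(t)&=\partial_E\mathcal A(\bar E)\,\bar y,\\
\mathcal R(t)z&=\int_{\Ia}\mathcal B(\bar E)\,z\,da,
& b(t)&=\int_{\Ia}\partial_E\mathcal B(\bar E)\,\bar y\,da .
\end{align*}
Since $\bar y\in C([0,T];X)$, there are constants $M_0,M_1$ such that, for
a.e.\ $t$,
\begin{equation}
\label{eq:M}
\|\mathcal C(t)\|_{X\to X}^2+\|\mathcal R(t)\|_{X\to H}^2\le M_0^2,
\qquad
\|c(t)\|_X^2+\|b(t)\|_H^2\le M_1^2 .
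\end{equation}

\begin{theorem}[$C^1$ dependence on the control]
\label{thm:diff}
The set $\mathcal U$ is open and $S:\mathcal U\to\mathcal Y$ is $C^1$. The
derivative $z=S'(\bar u)h$ is the unique solution in $\mathcal Y$ of
\begin{equation}
\label{eq:lin}
Lz+\mathcal Cz=-E_z\,c-\mathcal K(h)\bar y,\qquad
z(\cdot,0)-\mathcal Rz=E_z\,b,\qquad z(0)=0 .
\end{equation}
\end{theorem}

\begin{proof}
The map $e:\mathcal Y\times L^\infty\to\mathcal Z$ is $C^1$, because
$\mathcal Y$ embeds in $C([0,T];X)$ and $\Phi',\Psi'$ are Lipschitz on bounded
sets. Apply Lemma~\ref{lem:weight}(ii) with
$f=-\Phi'(\bar y)z-\mathcal K(\bar u)z$ and $g=\Psi'(\bar y)z$. It says that
$\partial_ye(\bar y,\bar u)$ is an isomorphism. The implicit function theorem
gives a $C^1$ branch of solutions near $\bar u$, and by uniqueness this branch
is $S$. Differentiating $e(S(u),u)=0$ gives \eqref{eq:lin}.
\end{proof}

\section{The adjoint and its feedback correction}
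\label{sec:adjoint}

Fix $\bar u\in\mathcal U$.

\subsection{The reduced adjoint}

Let $L^*=-D+\mathsf A^*$, and define
\[
\Ared p=L^*p+\mathcal C^*p-\mathcal R^*p(\cdot,0)
\quad\text{on}\quad
\mathcal P=\{p\in\mathcal Y:p(T)=0,\ p(\cdot,\am)=0\}.
\]
The reflection $(t,a)\mapsto(T-t,\am-a)$ preserves $\mathcal Y$ and turns
$L^*$ into an operator of the same form as $L$. It turns $p(\cdot,0)$ into the
trace at $\am$, on which $f$ may depend in Lemma~\ref{lem:weight}(ii). That
lemma, with $g=0$, shows that $\Ared$ has a bounded inverse
\[
\mathcal G^*:L^2(V')\to\mathcal P .
\]
For $p\in\mathcal P$ with $L^*p\in L^2(X)$, the reflected inequality
\eqref{eq:energy} reads
\begin{equation}
\label{eq:back}
[p]_\lambda:=\Big(\lambda\|p\|_{-\lambda}^2+\|p(\cdot,0)\|_{-\lambda}^2\Big)^{1/2}
\le\lambda^{-1/2}\|L^*p\|_{-\lambda}.
\end{equation}

\subsection{Quasinilpotency and the resolvent formula}

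The feedback functional and the transfer operator of \cite{YWL} are
\begin{equation}
\label{eq:ell}
\ell(p)(t)=-(c(t),p(t))_X+(b(t),p(t,0))_H,
\qquad
\mathcal T\theta=\ell\big(\mathcal G^*(\theta\chi)\big).
\end{equation}
By Lemma~\ref{lem:free}(i), $\ell$ is bounded from $\mathcal P$ to $L^2(0,T)$.
The feedback-corrected adjoint equation is $\Ared p=q+\ell(p)\chi$, that is,
\begin{equation}
\label{eq:adjoint}
p=\mathcal G^*\big(q+\ell(p)\chi\big).
\end{equation}
The kernel hypothesis \cite[Hypothesis 4.5]{YWL} is the statement
\begin{equation}
\label{eq:kernel}
(\mathcal T\theta)(t)=\int_t^T\kappa(t,s)\theta(s)\,ds
\quad\text{for some }\kappa\in L^2(\{0\le t\le s\le T\}).
\end{equation}
We treat two settings. The first contains the default regime (O1) of
\cite{YWL}. The second consists of the hypotheses under which \cite{YWL}
admits instantaneous and pointwise observations, its regimes (O2) and (O3).
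\begin{itemize}
\item[(I)] \emph{Energy setting.} $\mathcal P$, $\mathcal G^*$ and $\ell$ are
as above, and $q\in L^2(V')$. Nothing else is assumed.
\item[(II)] \emph{Conditional setting.} $\mathcal P$ is some Banach space.
The linear map $\mathcal G^*$ takes values in $\mathcal P$, is defined on a
space containing $q$ and $L^2(X)$, and is bounded on $L^2(X)$. The linear map
$\ell:\mathcal P\to L^2(0,T)$ is bounded, and \eqref{eq:kernel} holds.
\end{itemize}

\begin{theorem}[Feedback-corrected adjoint]
\label{thm:main}
In either setting $\mathcal T$ is quasinilpotent on $L^2(0,T)$, and
$I-\mathcal T$ is an isomorphism with inverse $\sum_{N\ge0}\mathcal T^N$.
Equation \eqref{eq:adjoint} has exactly one solution in $\mathcal P$, namely
\begin{equation}
\label{eq:formula}
p=\pred+\mathcal G^*\big([(I-\mathcal T)^{-1}\ell(\pred)]\,\chi\big),
\qquad\pred=\mathcal G^*q .
\end{equation}
If \eqref{eq:kernel} holds with $|\kappa|\le\beta$, then
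$\|(I-\mathcal T)^{-1}\|\le e^{\beta T}$ and
\begin{equation}
\label{eq:quant}
\|p-\pred\|_{\mathcal P}
\le\|\mathcal G^*\|_{L^2(X)\to\mathcal P}\,\|\chi\|_X\,e^{\beta T}\,
\|\ell(\pred)\|_{L^2(0,T)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\varepsilon_\lambda$ be the operator norm of $\mathcal T$ for
$\|\cdot\|_{-\lambda}$. We show that $\varepsilon_\lambda\to0$ as
$\lambda\to\infty$.

In setting (I), let $\lambda>\max\{1,M_0^2\}$ and
$w=\mathcal G^*(\theta\chi)$. Then
$L^*w=\theta\chi-\mathcal C^*w+\mathcal R^*w(\cdot,0)$. By \eqref{eq:back},
\eqref{eq:M} and the Cauchy--Schwarz inequality,
\[
\sqrt\lambda\,[w]_\lambda\le\|\chi\|_X\|\theta\|_{-\lambda}+M_0[w]_\lambda,
\qquad
\|\ell(w)\|_{-\lambda}\le M_1[w]_\lambda .
\]
Since $\mathcal T\theta=\ell(w)$, this gives
\begin{equation}
\label{eq:key}
\varepsilon_\lambda\le\frac{M_1\|\chi\|_X}{\sqrt\lambda-M_0}\longrightarrow0 .
\end{equation}
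In setting (II), Cauchy--Schwarz gives
$\varepsilon_\lambda^2\le\iint_{t<s}e^{-2\lambda(s-t)}\kappa(t,s)^2\,dt\,ds$,
which tends to $0$ by dominated convergence.

Equivalent norms give the same spectral radius, so
$r(\mathcal T)\le\inf_\lambda\varepsilon_\lambda=0$ and the Neumann series
converges. Equation \eqref{eq:adjoint} says that
$p=\pred+\mathcal G^*(\theta\chi)$ with $\theta=\ell(p)$. For $p$ of this
form, $\theta=\ell(p)$ is equivalent to $(I-\mathcal T)\theta=\ell(\pred)$.
This proves existence, uniqueness and \eqref{eq:formula}.

The last assertion is the classical Volterra estimate. If $|\kappa|\le\beta$,
induction gives
\[
|\mathcal T^N\theta(t)|\le\beta^N\int_t^T\frac{(s-t)^{N-1}}{(N-1)!}\,|\theta(s)|\,ds .
\]
By Young's convolution inequality, $\|\mathcal T^N\|\le(\beta T)^N/N!$. Sum
over $N$ and use \eqref{eq:formula}.
\end{proof}

\begin{remark}[Constants]
The version of \eqref{eq:quant} in \cite{YWL} has $C\|\ell\|$, with $C$
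unspecified, in place of $\|\mathcal G^*\|$. This only renames the constant,
since both sides vanish when $\ell=0$. In setting (I) there is also a bound
that involves no kernel. For $\lambda_0=(1+M_0+2M_1\|\chi\|_X)^2$, estimate
\eqref{eq:key} gives $\varepsilon_{\lambda_0}\le\frac12$, and therefore
$\|(I-\mathcal T)^{-1}\|\le2e^{\lambda_0T}$.
\end{remark}

\subsection{Duality and the kernel hypothesis}

From here on we work in setting (I). Let $p\in\mathcal P$, and let
$z\in\mathcal Y$ with $z(0)=0$. Integrating \eqref{eq:green} over $(0,T)$
gives
\begin{equation}
\label{eq:dual}
\int_0^T\langle\Ared p,z\rangle\,dt
=\int_0^T\Big(\langle Lz+\mathcal Cz,p\rangle
+\big(z(t,0)-\mathcal Rz,\ p(t,0)\big)_H\Big)\,dt .
\end{equation}
This identity also settles the kernel hypothesis, which \cite{YWL} verifies
for $b=0$ and otherwise assumes. We do not use the result elsewhere. The proof
is the usual one for operators from $L^2$ into bounded functions.

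\begin{proposition}[The kernel exists]
\label{prop:kernel}
In setting \textup{(I)}, the representation \eqref{eq:kernel} holds, and
$\sup_s\|\kappa(\cdot,s)\|_{L^2(0,s)}<\infty$.
\end{proposition}

\begin{proof}
For $\vartheta\in L^2(0,T)$, Lemma~\ref{lem:weight}(ii) gives
$z\in\mathcal Y$ with $Lz+\mathcal Cz=-\vartheta c$,
$z(\cdot,0)-\mathcal Rz=\vartheta b$ and $z(0)=0$. By uniqueness on $(0,s)$,
replacing $\vartheta$ by $\vartheta\mathbf 1_{(0,s)}$ does not change $z(s)$.
Hence $|E_z(s)|\le C\|\vartheta\|_{L^2(0,s)}$. The Riesz theorem gives
$E_z(s)=\int_0^s\kappa(t,s)\vartheta(t)\,dt$ with
$\|\kappa(\cdot,s)\|_{L^2}\le C$. Extended by zero, $\kappa(\cdot,s)$ is
weakly continuous in $s$, so $\kappa$ has a jointly measurable version.
Finally, \eqref{eq:dual} with $p=\mathcal G^*(\theta\chi)$ reads
$\int_0^T\theta E_z=\int_0^T\vartheta\,\mathcal T\theta$. Fubini's theorem
yields \eqref{eq:kernel}.
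\end{proof}

\section{Optimality system and switching function}
\label{sec:opt}

Let $j(u)=J(S(u),u)$ for $u\in\mathcal U$. The derivative of \eqref{eq:cost}
with respect to the state, at $\bar y$, is
\[
q=\sum_k\big((\Theta_k,\bar y)_{L^2(Q)}-d_k\big)\Theta_k
+\gamma C_I^\top(C_I\bar y-y_d)\in L^2(X).
\]
Let $\bar p$ be the adjoint \eqref{eq:formula} for this source. Put
$\mathcal K_i^*(\bar y,p)=-(K_i\bar y)\cdot p$, and
\[
S_{\rm red}=\alpha\bar u+\mathcal K^*(\bar y,\pred),\qquad
S_{\rm fb}=\mathcal K^*(\bar y,\bar p-\pred),\qquad
S_{\rm sw}=S_{\rm red}+S_{\rm fb}=\alpha\bar u+\mathcal K^*(\bar y,\bar p).
\]
By H\"older's inequality these functions lie in $L^1(Q;\R^m)$, and in
$L^2(Q;\R^m)$ if $\bar y$ is bounded.

\begin{theorem}[First-order conditions]
\label{thm:opt}
For $\bar u\in\mathcal U$ and $h\in L^\infty(Q;\R^m)$ we have
$j'(\bar u)h=\int_QS_{\rm sw}\cdot h$. If $\bar u$ is an $L^\infty$-local
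minimizer of $j$ on $\Uad\cap\mathcal U$, then
\begin{gather*}
\int_QS_{\rm sw}\cdot(u-\bar u)\ge0\quad\text{for all }u\in\Uad,\\
\bar u_i=\Pi_{[u_{\min,i},u_{\max,i}]}
\big(-\alpha^{-1}\mathcal K_i^*(\bar y,\bar p)\big)\quad\text{a.e. in }Q,
\end{gather*}
where $\Pi$ is the projection onto the interval. In each component,
$\sgn S_{\rm sw}=\sgn S_{\rm red}$ wherever $|S_{\rm fb}|<|S_{\rm red}|$.
\end{theorem}

\begin{proof}
Insert $\bar p$ and $z=S'(\bar u)h$ into \eqref{eq:dual}. By \eqref{eq:lin}
and \eqref{eq:adjoint},
\[
\int_Qq\cdot z+\int_0^T\ell(\bar p)E_z
=\int_0^T\ell(\bar p)E_z-\int_Q(\mathcal K(h)\bar y)\cdot\bar p .
\]
The feedback terms cancel, and the chain rule gives the formula for $j'$.
The variational inequality follows because $\Uad$ is convex and $\mathcal U$
is open.

Now replace $\bar u_i$ by an endpoint $v$ of its interval on an arbitrary
measurable set. This gives $S_{{\rm sw},i}\,(v-\bar u_i)\ge0$ a.e.\ for both
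endpoints, hence for all $v$ between them. That inequality characterizes the
projection. The last assertion follows from
$S_{\rm red}S_{\rm sw}\ge|S_{\rm red}|(|S_{\rm red}|-|S_{\rm fb}|)$, read
componentwise.
\end{proof}

\appendix
\section{Hypotheses needed for the two existence statements}
\label{app}

The main text does not depend on this appendix. In both examples
$\Omega=(0,1)$, the diffusion is the Neumann Laplacian $\Delta$, and
$\mathcal A$, $\mathcal N$ and $F$ vanish.

\subsection{Blow-up through the birth law}

Take $n=1$, $T=2$, $\am=3$, $\mathcal K=0$, $\chi=1$, $\mathcal B(E)=E$ and
$y^0=\mathbf 1_{(0,1)}(a)$. Assumptions 3.1--3.5 of \cite{YWL} hold. A weak
solution vanishes on the characteristics with $a-t>1$, so $y(\cdot,\am)=0$.
Then \eqref{eq:green} with $p=1$ gives $E_y'=E_y^2$, and $E_y(0)=1$. Hence no
solution exists on $[0,2]$, contrary to \cite[Theorem 3.12]{YWL}.

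\subsection{A problem without a minimizer}

The example adapts the classical chattering construction \cite{Young} to
oscillations across characteristics. Take $n=4$, $m=1$, $T=3$, $\am=4$,
$\chi=0$ and $|u|\le1$. With $k=\mathbf 1_{(1,2)}(a)$, consider
\begin{gather*}
Ly_1=0,\qquad Ly_2=kuy_1,\qquad Ly_3=kuy_2,\qquad Ly_4=0,\\
y(t,0)=\Big(0,0,0,\int_{\Ia}y_2(t,a)\,da\Big),\qquad
y^0=\big(\mathbf 1_{(0,1)}(a),0,0,0\big),\\
J=\tfrac12(\mathcal Oy-2)^2+\tfrac12\|y_4\|_{L^2(Q)}^2+\tfrac12\|u\|_{L^2(Q)}^2,
\qquad
\mathcal Oy=\int_2^3\!\!\int_{\Ia}\!\int_\Omega y_3\,dx\,da\,dt .
\end{gather*}
The hypotheses of \cite[Theorem 5.5]{YWL} hold, and so does
Assumption~\ref{ass:global}. We show that $\inf j=13/8$ and that the infimum
is not attained.

The component $y_1$ is the indicator of the band $0<a-t<1$, and $y_2,y_3$
vanish outside this band. For $0<s<1$ and $1<a<2$ put
$v_s(a)=u(a-s,a,\cdot)\in L^2(\Omega)$. Let
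\[
\nu=\int_0^1\!\!\int_1^2\|v_s(a)\|^2\,da\,ds\le\min\{1,\|u\|_{L^2(Q)}^2\}.
\]
Solving along characteristics gives
\[
\mathcal Oy=\int_0^1\!\!\int_1^2\!\!\int_1^a
\big(v_s(a),e^{(a-r)\Delta}v_s(r)\big)\,dr\,da\,ds\le\frac\nu2 ,
\]
because the integrand is at most $\frac12(\|v_s(a)\|^2+\|v_s(r)\|^2)$. Thus
$j(u)\ge\frac12(2-\frac\nu2)^2+\frac\nu2\ge\frac{13}8$.

Equality requires $y_4=0$, $\nu=1$, and an integrand equal to $1$ a.e. The
heat semigroup strictly decreases the norm of nonconstant functions, so the
last two conditions force $v_s(a)=\sigma(s)$ with $\sigma(s)\in\{-1,1\}$. For
such a control,
\begin{equation}
\label{eq:births}
y_4(t,0)=\int_0^1\sigma(s)\min\{1,(s+t-1)_+\}\,ds .
\end{equation}
On $(0,1)$ the second derivative of this function is $\sigma(1-t)\ne0$. Hence
$y_4\ne0$, and $j(u)>13/8$ for every admissible $u$.

Now let $u_N=\sigma_N(a-t)$ on $\{0<a-t<1,\ 1<a<2\}$ and $u_N=0$ elsewhere,
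where $\sigma_N(s)=\sgn\sin(2\pi Ns)$. Then
$j(u_N)=\frac{13}8+\frac12\|y_4\|_{L^2(Q)}^2$. Since
$\sigma_N\rightharpoonup0$, the function \eqref{eq:births} tends to $0$ in
$L^2(0,T)$. By Lemma~\ref{lem:free}(ii), $y_4\to0$ and so $j(u_N)\to13/8$.

\subsection{Minimizers under a translation condition}

\begin{proposition}[Conditional existence]
Let Assumption~\ref{ass:global} hold, and suppose that
\[
\lim_{\tau\downarrow0}\ \sup_{u\in\Uad}
\|S(u)(\cdot+\tau)-S(u)\|_{L^2(0,T-\tau;X)}=0 .
\]
Then $j$ attains its minimum on $\Uad$.
\end{proposition}

\begin{proof}
Take a minimizing sequence $u_k$ that converges weakly$^*$ to some
$u\in\Uad$. The states $y_k$ are bounded in $\mathcal Y$. For $\varphi\in W$,
extend $v_k=(y_k,\varphi)_H$ by zero to $(t,a)\in\R^2$. Translation by
$(\tau,0)$ changes $v_k$ by $o(1)$ in $L^2(\R^2)$, uniformly in $k$, by the
hypothesis and the bound in $C([0,T];X)$. The same is true of translation by
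$(\tau,\tau)$, since the squared change is at most
\[
\|\varphi\|_W^2\big(\tau^2\|Dy_k\|_{L^2(V')}^2+2\tau\|\mu_{y_k}\|_{L^2}^2\big),
\]
with $\mu_{y_k}$ as in the proof of Lemma~\ref{lem:free}. The two directions
span $\R^2$, so $\{v_k\}$ is precompact by the Kolmogorov--Riesz theorem.

Let $\varphi$ run through the Neumann eigenbasis of $H$. The tails of the
expansions are uniformly small by the bound in $L^2(V)$. Hence a subsequence
of $y_k$ converges in $L^2(X)$ to some $y$. All the $y_k(t)$ lie in one ball of
$X$, so $\Phi(y_k)\to\Phi(y)$ and $\Psi(y_k)\to\Psi(y)$ in $L^2$. Moreover
$\mathcal K(u_k)y_k\rightharpoonup\mathcal K(u)y$ in $L^2(X)$. The solution
operator of Lemma~\ref{lem:free}(ii) is weakly continuous, so $y=S(u)$. Weak
lower semicontinuity of the norm gives $j(u)\le\liminf j(u_k)$.
\end{proof}

\end{document}
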